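# The Communicative Multiagent Team Decision Problem: A Fifteen-State Proof of NEXP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pynadath and Tambe showed that deciding whether a team of two or more communicating agents can earn a given expected reward is NEXP-complete. Their lower bound rests on the hardness of decentralized POMDPs, whose standard proof builds an environment from a product of six automata. We give a simpler, self-contained proof. Our environment follows one rule: it subdivides a grid while keeping two agents in equal or adjacent cells. Each agent observes only the parity of its own cell and whether that cell is the origin. The result is a fixed Markov chain with fifteen states and no clock or phases. Its state is the pair of current observations, so the same proof covers two agents under collective observability, a case that previously needed a more elaborate construction.

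## 1. Introduction

Agents that share a goal but not their observations face a much harder planning problem than a single agent does. Pynadath and Tambe (2002) studied this difficulty through the *communicative multiagent team decision problem* (COM-MTDP). Their main complexity result, Theorem 1 of their paper, states that the finite-horizon problem is NEXP-complete for teams of at least two agents.

Their proof observes that a decentralized POMDP (DEC-POMDP) is a COM-MTDP whose agents stay silent, and then invokes the theorem of Bernstein, Zilberstein, and Immerman (2000). The work lies in that theorem, whose reduction from tiling is the simplest earlier proof we know. The reduction has two drawbacks. First, it draws two grid positions independently, so it needs a collection of automata to find out how they are related. Second, it hides the states of these automata from the agents, so it does not cover two agents who together observe the whole state.

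One change removes both drawbacks. We generate only pairs of cells that are equal or adjacent, and we generate them from coarse to fine. The parities of two such cells already reveal how they are related, so the environment needs no memory beyond what the agents currently see.

This construction gives three results. First, it proves Pynadath and Tambe's theorem in full, starting from Turing machines. Second, the same instances establish all four NEXP entries of their complexity table, and they remain hard under any positive message cost. Third, they show that the customary bound on the horizon cannot be dropped.

Section 2 defines the model and reviews related work. Section 3 proves the main theorem, and Section 4 derives the other two results. Section 5 summarizes, and Section 6 notes a remaining question.

## 2. The COM-MTDP Model

Section 2.1 recalls the model of Pynadath and Tambe, Section 2.2 states the decision problem, and Section 2.3 describes earlier proofs.

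### 2.1 Teams and Policies

A COM-MTDP for a team $\alpha$ has the following components:

- a finite set $S$ of world states, with an initial distribution;
- finite sets $A_i$, $\Sigma_i$, and $\Omega_i$ of actions, messages, and observations for each agent $i\in\alpha$;
- transition probabilities $P(s,\boldsymbol a,s')$, where $\boldsymbol a$ is a joint action;
- probabilities $O(s,\boldsymbol a,\boldsymbol\omega)$ of the joint observation $\boldsymbol\omega$ in state $s$ after joint action $\boldsymbol a$ (a null action at time 0);
- a shared reward $R_A(s,\boldsymbol a)+R_\Sigma(s,\boldsymbol\sigma)$, where $\boldsymbol\sigma$ is the joint message and $R_\Sigma\le 0$.

At each time $t=0,\dots,T$, every agent receives its observation, broadcasts a message, hears the other messages, and acts. The team then collects its reward, and the state changes.

Agents have perfect recall. An agent's *communication policy* and *domain-level policy* map its history of observations and messages to its next message and its next action, respectively. The *value* of a joint policy is the expected total reward.

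### 2.2 The Decision Problem

The input is a COM-MTDP given by tables of rational numbers, a horizon $T$, and a threshold $K$. The question is whether some joint policy has value at least $K$. As in Pynadath and Tambe's proof, we assume $T\le |S|$. Our proofs also work if we require instead that $T$ be written in unary.

The unrestricted problem is said to have *general communication* and *collective partial observability*. Two special cases matter here. Under *no communication*, each agent has only a null message, which costs nothing. Under *collective observability*, the current joint observation determines the current state.

### 2.3 Related Work

#### 2.3.1 Decentralized POMDPs

Bernstein et al. (2000) show each of two agents a random position in a $2^n\times 2^n$ grid, least significant bit first, and then ask each for a tile. One automaton stores the latest bit, and a second counts the steps. Four more recognize equal positions, the origin, horizontal adjacency, and vertical adjacency.

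We keep their plan of reading a policy as a tiling, using equal positions to force agreement, and penalizing each violated constraint. Our contribution is the environment that carries out this plan. The use of separated players to obtain exponential lower bounds goes back further (Peterson & Reif, 1979; Babai, Fortnow, & Lund, 1991).

#### 2.3.2 Collective Observability and Communication

Bernstein et al. (2000) obtained collective observability by adding a third agent, and left the two-agent case open. Bernstein, Givan, Immerman, and Zilberstein (2002) settled it with a longer protocol in which the agents send their positions back to be checked. Goldman and Zilberstein (2004) showed that adding communication leaves the worst-case complexity of such models unchanged.

#### 2.3.3 Games and Tilings

Berwanger and van den Bogaard (2015) encode corridor tiling in a game whose graph, like ours, does not depend on the size of the region. Their players observe rows of tiles rather than positions. The NEXP-hardness of square tiling is classical (Lewis, 1978; Papadimitriou, 1994).

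## 3. COM-MTDP Complexity Analysis

Section 3.1 states the tiling problem. Bernstein et al. (2000) cite its hardness, and we include the standard tableau argument only for completeness. The new proof consists of Sections 3.2 and 3.3.

### 3.1 Tilings

A *cell* is a point of $\{0,1,2,\dots\}^2$. Write $\mathbf 0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$, and $G_n=\{0,\dots,2^n-1\}^2$. A *link* is a pair of cells $(p,q)$ with
$$q-p\in\{\mathbf 0,e_1,e_2\}.$$

A *tile system* consists of a finite set $\Theta$, a tile $\theta_0\in\Theta$, and horizontal and vertical compatibility relations $C_{e_1},C_{e_2}\subseteq\Theta^2$. Let $C_{\mathbf 0}$ be equality. A *tiling* of $G_n$ is a map $f:G_n\to\Theta$ such that
$$f(\mathbf 0)=\theta_0\qquad\text{and}\qquad (f(p),f(q))\in C_{q-p}\ \text{ for every link $(p,q)$ in $G_n$.}\tag{1}$$

**Lemma 1 (classical)** *Let $L\in\mathrm{NEXP}$. From a word $w$, one can compute in polynomial time a tile system and an integer $n$, in unary, such that $w\in L$ if and only if $G_n$ has a tiling.*

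**Proof:** Build a one-tape nondeterministic machine $M$ that writes $w$, simulates a machine for $L$, and then idles forever in an accepting or rejecting state. We may assume the following normal form:

- Tape square $-1$ holds $\#$, and squares $0,1,\dots$ initially hold the blank $\sqcup$.
- The head starts on square 0 in state $z_0$, moves at most one square per step, and never visits square $-1$.
- Each step writes a symbol other than $\#$ and $\sqcup$. The simulation uses a second blank symbol.
- Each step uses one of two transition tables, selected by a bit $r$. The first step does not depend on $r$.

Choose $n\ge1$, polynomial in $|w|$, so that every run has begun to idle by time $N-2$, where $N=2^n$.

The *content* of a square is its symbol, together with the machine's state if the head is there. The next content of a square is a function $F_r(a,b,c)$ of its content $b$ and its neighbors' contents $a$ and $c$. Define $F_r$ arbitrarily on triples that cannot occur.

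The tiles are the tuples $(r,a,b,c)$ in which $b$ does not contain the rejecting state and which obey the *blank rule*: if $b=\sqcup$, then $c=\sqcup$. Let $\theta_0=(0,\#,(z_0,\sqcup),\sqcup)$. The pair of tiles $(r,a,b,c)$, $(r',a',b',c')$ belongs to

- $C_{e_1}$ when $(r',a',b')=(r,b,c)$;
- $C_{e_2}$ when $b'=F_r(a,b,c)$, and $a=\#$ implies $a'=\#$.

This system is computable in polynomial time.

If $w\in L$, take an accepting run whose first bit is 0. In cell $(x,y)$, place the bit used at time $y$ and the contents of squares $x-1,x,x+1$ at that time. The blank rule holds because the unvisited nonnegative squares form a final segment of the tape. The remaining conditions hold by construction.

Conversely, take a tiling. By $C_{e_1}$, row $y$ carries a single bit $r_y$ and spells out contents for squares $-1,\dots,N$. We claim that, for $y\le N-2$, these are the contents at time $y$ of the run with bits $r_0,r_1,\dots$. For $y=0$, this follows from $\theta_0$ and the blank rule. If row $y-1$ is correct, then $C_{e_2}$ makes row $y$ correct on squares $-1,\dots,N-1$. Square $N-1$ is still blank at time $y\le N-2$, so the blank rule makes square $N$ correct too.

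At time $N-2$, the content under the head is therefore the entry $b$ of some tile. Hence the run does not reject, and $w\in L$. $\square$

### 3.2 Refining the Grid

The *children* of a cell $p$ are the four cells $2p+u$ with $u\in\{0,1\}^2$. Define a random sequence of links, starting from $p^0=q^0=\mathbf 0$, by one rule:

> Choose $(p^{t+1},q^{t+1})$ uniformly among the links that join a child of $p^t$ to a child of $q^t$.

At least one such link exists, namely $(p^t+q^t,\,2q^t)$.

The *label* $\ell(p)$ of a cell is $\star$ if $p=\mathbf 0$, and is the parity vector $p\bmod 2$ otherwise. The *state* of a link $(p,q)$ is $(\ell(p),\ell(q))$. Table 1 shows a sample run.

| $t$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $p^t$ | $(0,0)$ | $(0,1)$ | $(1,2)$ | $(3,5)$ |
| $q^t$ | $(0,0)$ | $(1,1)$ | $(2,2)$ | $(4,5)$ |
| $\ell(p^t)$ | $\star$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
| $\ell(q^t)$ | $\star$ | $(1,1)$ | $(0,0)$ | $(0,1)$ |

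Table 1: A run of the refinement rule. The labels spell the coordinates in binary.

**Lemma 2**

*(a) The state of a link $(p,q)$ determines $q-p$, and the states of the links $(p^t,q^t)$ form a time-homogeneous Markov chain.*

*(b) The values that $(p^t,q^t)$ takes with positive probability are exactly the links in $G_t$.*

*(c) For each $t$, the cell $p^t$ and the sequence $\ell(p^0),\dots,\ell(p^t)$ determine each other. The same holds for $q^t$.*

**Proof:** (a) The difference $d=q-p$ lies in $\{0,1\}^2$, so the parities determine it. The children $2p+u$ and $2q+v$ form a link exactly when $2d+v-u\in\{\mathbf 0,e_1,e_2\}$. Given the past, the distribution of $(u,v)$ thus depends only on $d$. Finally, $\ell(2p+u)$ is determined by $\ell(p)$ and $u$, and likewise for $q$ and $v$.

(b) Use induction on $t$, the case $t=0$ being immediate. Children of cells in $G_t$ lie in $G_{t+1}$. Conversely, if $(p,q)$ is a link in $G_{t+1}$, then the pair of parents $(\lfloor p/2\rfloor,\lfloor q/2\rfloor)$ is a link in $G_t$, because $\lfloor (x+1)/2\rfloor-\lfloor x/2\rfloor\in\{0,1\}$.

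(c) The parities of $p^1,\dots,p^t$ are the binary digits of $p^t$. In the other direction, $p^k=\lfloor p^t/2^{t-k}\rfloor$ for $k\le t$. The same argument applies to $q^t$. $\square$

A state amounts to one of five labels $\ell(p)$ together with one of three differences $q-p$. The chain therefore has fifteen states.

### 3.3 The Main Theorem

**Theorem 1 (Pynadath & Tambe, 2002)** *For every team size $|\alpha|\ge2$, the COM-MTDP decision problem under general communication and collective partial observability is NEXP-complete.*

**Proof:** For hardness, take a tile system and an integer $n$ from Lemma 1. Construct a two-agent COM-MTDP with no communication, horizon $T=n$, and threshold $K=0$:

- **States and transitions:** the chain of Lemma 2, started at $(\star,\star)$ and unaffected by actions.
- **Observations:** in state $(\ell(p),\ell(q))$, agent 1 observes $\ell(p)$ and agent 2 observes $\ell(q)$.
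- **Actions:** $A_1=A_2=\Theta$.
- **Reward:** $-1$ if $(a_1,a_2)\notin C_{q-p}$, or if $\ell(p)=\star$ and $a_1\ne\theta_0$; otherwise $0$.

By Lemma 2(a), the reward is a function of the state and the actions. No reward is positive, so a policy meets the threshold exactly when it is penalized with probability zero.

Suppose that $f$ is a tiling of $G_n$. By Lemma 2(c), the agents can play $f(p^t)$ and $f(q^t)$ at each time $t\le n$. Each $(p^t,q^t)$ is a link in $G_t\subseteq G_n$, so by (1) they are never penalized.

Conversely, suppose that a policy meets the threshold. By Lemma 2(c), its actions at time $n$ are $f(p^n)$ and $g(q^n)$ for some maps $f,g:G_n\to\Theta$. By Lemma 2(b), every link $(p,q)$ in $G_n$ occurs at that time with positive probability. Hence $f(\mathbf 0)=\theta_0$, and $(f(p),g(q))\in C_{q-p}$ for all these links. The links $(p,p)$ give $f=g$, so $f$ satisfies (1).

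To meet the convention $T\le|S|$, add $n$ unreachable absorbing states $(j,j)$, $1\le j\le n$, in which the reward is 0 and both agents observe a new symbol $j$. For larger teams, add agents with a single action and a single observation. The construction takes polynomial time, so the problem is NEXP-hard.

For membership, consider an arbitrary instance of length $m$, with communication allowed. There are at most $2^{\mathrm{poly}(m+T)}$ local histories, so we can guess both policies of every agent as tables. There are also at most $2^{\mathrm{poly}(m+T)}$ sequences
$$s^0,\boldsymbol\omega^0,\dots,s^T,\boldsymbol\omega^T.$$
Along each sequence, the policies determine every message and action. The probability of the sequence is then a product of $2T+2$ input numbers, and its total reward is a sum of input numbers.

We add probability times reward over all sequences and compare the result with $K$. If $Q$ is the product of all input denominators, then $Q^{2T+3}$ is a common denominator for the terms, so exact arithmetic needs only $\mathrm{poly}(m+T)$ bits. The total time is $2^{\mathrm{poly}(m+T)}$, and $T\le|S|\le m$. $\square$

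Table 2 compares the two reductions from the same tiling problem.

| | Bernstein et al. (2000) | This paper |
|---|---|---|
| Dynamics | product of six automata | one refinement rule |
| Clock | counts $4n$ steps | none |
| Phases | position choice, then tile choice | none |
| Reachable states | number grows with $n$ | 15 |
| Collective observability | needs a third agent | holds with two agents |

Table 2: Two reductions from tiling the $2^n\times2^n$ grid.

## 4. Observability, Communication Cost, and Horizon

The instances of Theorem 1 already satisfy stronger restrictions than the theorem requires. The silent case of the next result is the theorem of Bernstein et al. (2002).

**Theorem 2** *For every $|\alpha|\ge2$, the decision problem is NEXP-complete under collective observability and no communication. It remains so if the agents have any fixed finite sets of additional messages, and the team pays a fixed rational cost $\varepsilon>0$ at each step in which some message is not null.*

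**Proof:** Membership follows from Theorem 1. In the instances constructed there, the state is the pair of observations of agents 1 and 2, so they are collectively observable.

Now add the messages. All rewards are still nonpositive, so a policy of value at least 0 must be silent with probability one. The threshold can therefore be met with the messages if and only if it can be met without them. $\square$

Theorems 1 and 2 give all four NEXP entries in Table 2 of Pynadath and Tambe (2002): no communication or general communication, combined with collective or collective partial observability.

Because our chain has no clock, it also shows what happens when the horizon is unrestricted. Let 2-NEXP be the class of languages decidable in nondeterministic time $2^{2^{\mathrm{poly}(m)}}$ on inputs of length $m$.

**Theorem 3** *If $T$ is written in binary and may exceed $|S|$, then the decision problem is 2-NEXP-complete, even with two agents, fifteen states, collective observability, and no communication.*

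**Proof:** In Lemma 1, the machine's running time affects only the choice of $n$. For $L$ in 2-NEXP, we may take $n=2^{\mathrm{poly}(|w|)}$, which has polynomially many bits. Without the padding states, the reduction of Theorem 1 uses $n$ only as the horizon, so it still takes polynomial time. Membership follows from the time bound $2^{\mathrm{poly}(m+T)}$ with $T\le2^m$. $\square$

The nondeterministic time hierarchy theorem (Seiferas, Fischer, & Meyer, 1978) implies that NEXP is a proper subset of 2-NEXP. Theorem 1 would therefore be false for unrestricted binary horizons.

## 5. Summary

The NEXP-hardness of optimal teamwork follows from tiling and two facts about equal or adjacent cells. Their parents are again equal or adjacent, so repeated subdivision reaches every tiling constraint. Their parities determine their relative position, so the subdivision can be run by a finite chain whose state is the joint observation. One fifteen-state chain thus serves for every tile system and every grid size.

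## 6. Future Work

Our reduction concerns the exact decision problem. A single violated link may be tested with exponentially small probability, so the argument gives no constant gap in value. Rabinovich, Goldman, and Rosenschein (2003) showed that approximating the optimal value is also NEXP-hard in general. We do not know whether a constant gap can be obtained with a fixed, uncontrolled chain and bounded rewards.
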